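\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tl}{\underline T}
\newcommand{\Tu}{\overline T}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Minimax Learning Rates for General Conditional Properties\\ and Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional expectiles can be learned when the expectile function is smooth, however rough the remaining conditional distribution is. We determine which other real-valued properties can be learned in this sense, and how fast. For every bounded property satisfying two mild regularity conditions, the minimax $L_2$-error over Besov classes of smoothness $\alpha>d/2$ is given by a single formula involving a Hellinger-type modulus. The constants depend neither on the property nor on the sample size, and the rate is attained adaptively. The error tends to zero if and only if the property is uniformly continuous and has convex level sets. We also prove a linear stability theorem for the characterization of expectiles among law-invariant coherent risk measures. It follows that expectiles are the only such measures that admit uniform learning rates, and that the limiting error of any other one equals, up to a factor of $24$, its distance from the expectiles.
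\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ consist of independent draws from a distribution $P$ on $X\times Y$. A regression method estimates a function of the form
\[
f_{T,P}(x):=T\bigl(P(\cdot|x)\bigr),
\]
where the \emph{property} $T$ assigns a number to each distribution on $Y$. Examples are the mean, the variance, quantiles and the expected shortfall. Another is the $\tau$-expectile $e_\tau(Q)$ of \cite{NP}, the solution $t$ of
\[
\tau\,\E_Q(y-t)_+=(1-\tau)\,\E_Q(t-y)_+ ,\qquad \tau\in(0,1).
\]
Farooq and Steinwart \cite{FS} proved that a support vector machine with Gaussian kernels learns conditional expectiles on $X\subset\R^d$ with squared $L_2$-error of order $(\log n)^{d+1}n^{-2\alpha/(2\alpha+d)}$. Here $\alpha$ is the Besov smoothness of the target function, and no other feature of $P(\cdot|x)$ has to be smooth in $x$. The results for means and quantiles in \cite{ES,SC} are of the same type. Each starts from a loss function and establishes a calibration inequality and a variance bound for it, see also \cite{St07}.

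One motivation of \cite{FS} is that expectiles are the only law-invariant coherent risk measures that are elicitable, that is, minimizers of an expected loss \cite{Weber,BB,Ziegel,DBBZ}. This fact, however, concerns empirical risk minimization. It leaves open whether other risk measures can be learned by other means. Nor does elicitability say how fast a property can be learned. We therefore ask: \emph{for which $T$ does smoothness of $f_{T,P}$ yield a learning rate, and what is the optimal rate?}

Our answer uses one function. Let $\omega_T(\eps)$ be the largest gap $b-a$ such that a mixture of distributions with $T\le a$ lies within Hellinger distance $\eps$ of a mixture of distributions with $T\ge b$. Let $\cM_n(T)$ be the minimax $L_2$-error over a Besov class of smoothness $\alpha>d/2$. Under two mild regularity conditions, Theorems \ref{thm:minimax} and \ref{thm:limit} show that
\begin{equation}\label{eq:main}
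\cM_n(T)\asymp\max_{1\le k\le n}\min\Bigl\{k^{-\alpha/d},\ \omega_T\bigl(\sqrt{k/n}\bigr)\Bigr\},
\qquad
\lim_{n\to\infty}\cM_n(T)=\frac{\omega_T(0+)}2 .
\end{equation}
The constants are independent of $T$ and $n$, and nothing is assumed about the shape of $\omega_T$. In particular, $\cM_n(T)\to0$ exactly if $T$ is uniformly continuous and has convex level sets. Convexity of level sets is Osband's necessary condition for elicitability \cite{Osband,Gneiting}, and under regularity assumptions it is also sufficient \cite{SPWZ}. Thus the obstruction known for loss minimization applies to every learning method.

For coherent risk measures $\rho$ the formula becomes explicit. Theorem \ref{thm:stability} shows that if the level sets of $\rho$ are convex up to an error $\Delta$, then $\rho$ is within $12\Delta$ of an expectile or of the essential supremum. Combined with \eqref{eq:main}, this gives
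\begin{equation}\label{eq:coherent}
\cM_n(\rho)\asymp\inf_{1/2\le\tau<1}\Bigl\{\|\rho-e_\tau\|_\infty+\bigl((1-\tau)n\bigr)^{-\frac{\alpha}{2\alpha+d}}\Bigr\}
\end{equation}
for every law-invariant coherent $\rho$. Up to a constant, the best way to learn any such risk measure is therefore to learn an expectile in its place.

Several earlier works are close to ours. Without covariates, Donoho and Liu \cite{DL} related minimax rates to the Hellinger modulus of continuity by testing $\{T\le a\}$ against $\{T\ge b\}$, see also \cite{JN}. We use their idea, together with tests between convex sets and estimation by pairwise tests, which are due to Le Cam and Birg\'e \cite{LeCam,Birge83,Birge06}. With covariates, every observation may come from a different member of a level set. This is why mixtures enter $\omega_T$, and why the upper and lower bounds match without any linearity assumption on $T$. That rough nuisance functions obstruct variance estimation is known from \cite{WBCL,FMMW}. Convex level sets characterize a different task, multicalibration, in \cite{NR}. Minimax rates under further structure are known for location-scale models \cite{ZY} and for conditional distributions that are smooth in $x$ \cite{KTG}. To our knowledge, \eqref{eq:main}, \eqref{eq:coherent} and the stability theorem are new.

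Section \ref{sec:modulus} studies $\omega_T$ and contains a general calibration inequality and the stability theorem. Section \ref{sec:rates} presents an oracle inequality and the minimax rates. All proofs are in Section \ref{sec:proofs}.

\section{Properties of the Mixture Modulus: Calibration and Stability}\label{sec:modulus}

Let $Y$ be a measurable space, $\cQ$ a convex set of distributions on $Y$, and $T:\cQ\to[0,1]$ a non-constant map. We put $J:=[\inf T,\sup T]$ and write $W$ for the length of $J$. The Hellinger distance is normalized by $H^2(Q,Q'):=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$, so that $H\le1$ and the total variation distance satisfies $\TV\le\sqrt2H$. A \emph{mixture} is a finite convex combination. We will use the following conditions.
\begin{itemize}
\item[(C)] For all $Q,Q'\in\cQ$, the map $u\mapsto T((1-u)Q+uQ')$ is continuous on $[0,1]$.
\item[(D)] For every $\eta>0$ there are a measurable $\pi:Y\to Y$ and a $\sigma$-finite measure $\mu$ such that, for all $Q\in\cQ$, the image measure $Q^\pi$ satisfies $Q^\pi\in\cQ$, $Q^\pi\ll\mu$ and $|T(Q^\pi)-T(Q)|\le\eta$.
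\end{itemize}
Only the lower bounds use (C), and only the upper bounds use (D). The latter holds for every $T$ if $\cQ$ is dominated. By rounding, it also holds for every monotone, translation equivariant $T$ on the set of all distributions on $[0,1]$.

\begin{Definition}
For $Q\in\cQ$ let
\[
\Tl(Q):=\inf\max_i T(Q_i),\qquad \Tu(Q):=\sup\min_i T(Q_i),
\]
where the infimum and supremum run over all representations of $Q$ as a mixture of distributions $Q_i\in\cQ$. The \emph{mixture modulus} of $T$ is
\[
\omega_T(\eps):=\sup\bigl\{\Tu(Q')-\Tl(Q):\ Q,Q'\in\cQ,\ H(Q,Q')\le\eps\bigr\},\qquad\eps>0.
\]
\end{Definition}

We drop the subscript when $T$ is clear. Note that $\Tl\le T\le\Tu$, that $\omega$ is non-decreasing, and that $\omega(\eps)=W$ for $\eps\ge1$. If all sets $\{T\le t\}$ and $\{T\ge t\}$ are convex, then $\Tl=T=\Tu$, and $\omega$ is the modulus of continuity of \cite{DL}. For two properties on $\cQ$, the definition gives
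\begin{equation}\label{eq:perturb}
|\omega_T(\eps)-\omega_{T'}(\eps)|\le2\|T-T'\|_\infty ,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm over $\cQ$.

\begin{Lemma}\label{lem:modulus}
\begin{itemize}
\item[i)] We have $\omega(c\eps)\le3c\,\omega(\eps)$ for all $c\ge1$ and $\eps>0$. In particular, $\omega(\eps)\ge W\eps/3$ for $\eps\in(0,1]$.
\item[ii)] We have $\omega(0+)=0$ if and only if $T$ is uniformly continuous with respect to $H$ and all level sets $\{T=t\}$ are convex.
\end{itemize}
\end{Lemma}

The calibration inequality and variance bound of \cite{FS} control the first two moments of a loss difference $L(y,t)-L(y,t')$. A general property has no loss function. The next theorem provides a substitute for the loss difference, and a single exponential moment bound replaces both inequalities.

\begin{Theorem}\label{thm:calibration}
Assume (D), let $\eps\in(0,1]$, and put $r:=\omega(\eps)$. Then there is a measurable $\Lambda_\eps:Y\times J\times J\to[-1,1]$ with $\Lambda_\eps(y,t,t')=-\Lambda_\eps(y,t',t)$ such that, for all $Q\in\cQ$ and $t,t'\in J$,
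\[
\E_Q\,e^{\Lambda_\eps(y,t,t')}\le1+\frac{\eps^2}4-\frac{\eps^2(t-t')^2}{300\,r^2}+2\cdot\one\{|t-T(Q)|>r\}.
\]
\end{Theorem}

We now compute some moduli for $Y=[0,1]$. For $q>1$ and $\tau\in(0,1)$, the $L_q$-quantile of \cite{Chen} is the minimizer of $t\mapsto\E_Q|\tau-\one\{y<t\}|\,|y-t|^q$. The case $q=2$ gives $e_\tau$. For $\beta\in(0,1)$, the expected shortfall is
\[
\ES_\beta(Q):=\min_{v\in[0,1]}\Bigl\{v+\frac{\E_Q(y-v)_+}{1-\beta}\Bigr\}.
\]

\begin{Proposition}\label{prop:examples}
Let $\eps\in(0,1]$. In i)--iii), let $\cQ$ consist of all distributions on $[0,1]$.
\begin{itemize}
\item[i)] For $T=e_\tau$ with $\tau\in[1/2,1)$, the ratio $\omega(\eps)/\min\{1,\eps/\sqrt{1-\tau}\}$ lies in $[1/8,5]$. The lower bound persists if $T$ is restricted to the Bernoulli distributions with positive parameter.
\item[ii)] For $L_q$-quantiles, $\omega(\eps)\asymp\eps^{\min\{1,2/q\}}$, with constants depending on $q$ and $\tau$.
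\item[iii)] For $T=\ES_\beta$, we have $\omega(0+)=\beta/(1+\sqrt\beta)^2$.
\item[iv)] For the $\tau$-quantile on the set of distributions with Lebesgue density at least $\kappa\in(0,1)$, we have $\omega(\eps)\asymp\eps$, with constants depending on $\kappa$ and $\tau$.
\end{itemize}
All these properties satisfy (C) and (D).
\end{Proposition}

In this paper, a \emph{coherent risk measure} is a real functional $\rho$ on the bounded random variables of a standard atomless probability space that is law-invariant, non-decreasing, subadditive, positively homogeneous, and satisfies $\rho(Z+c)=\rho(Z)+c$. We regard $\rho$ as a property on the set of all distributions on $[0,1]$, which determines it. The expectiles with $\tau\ge1/2$ are coherent, as is the essential supremum, which we denote by $e_1$. We measure the failure of convex level sets by
\[
\Delta(\rho):=\sup\bigl\{\rho\bigl((1-u)Q+uQ'\bigr)-\rho(Q):\ \rho(Q)=\rho(Q'),\ u\in[0,1]\bigr\}.
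\]

\begin{Theorem}\label{thm:stability}
For every coherent risk measure $\rho$ there is a $\tau\in[1/2,1]$ with
\[
\|\rho-e_\tau\|_\infty\le12\,\Delta(\rho).
\]
Conversely, $\|\rho-e_\tau\|_\infty\ge\Delta(\rho)/2$ for all $\tau\in[1/2,1]$.
\end{Theorem}

The case $\Delta(\rho)=0$ recovers the characterization of expectiles in \cite{Weber,BB,Ziegel,DBBZ}. The converse inequality shows that the linear dependence on $\Delta(\rho)$ is optimal.

\section{Oracle Inequalities and Minimax Learning Rates}\label{sec:rates}

From now on, $P$ is specified by a marginal $P_X$ and a Markov kernel $P(\cdot|x)\in\cQ$ such that $f_{T,P}$ is measurable. A learning method is a measurable map $(D,x)\mapsto f_D(x)\in\R$. For fixed $n$ we abbreviate $\omega_k:=\omega(\sqrt{k/n})$. We first let $X$ be any measurable space and define a method that compares candidates in pairs, in the spirit of \cite{Birge06}.

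\begin{Definition}\label{def:method}
Assume (D). Let $\cG_1\subset\dots\subset\cG_n$ be sets of measurable functions $X\to J$ with $1\le|\cG_k|\le2^k$, and put
\[
S_l(g,g'):=\sum_{i=1}^n\Lambda_{\sqrt{l/n}}\bigl(y_i,g(x_i),g'(x_i)\bigr).
\]
A function $g\in\cG_k$ is \emph{accepted at level $k$} if $S_l(g,g')\le5l$ for all $l\in\{k,\dots,n\}$ and $g'\in\cG_l$. Let $f_D$ be a function accepted at the lowest possible level, with ties broken by a fixed ordering.
\end{Definition}

Since $|S_n|\le n$, every $g\in\cG_n$ is accepted at level $n$, so $f_D$ exists.

\begin{Theorem}\label{thm:oracle}
Assume (D) and let $k\le n$. Suppose that some $g\in\cG_k$ satisfies $P_X(|g-f_{T,P}|>\omega_k)\le k/n$. Then, with probability at least $1-e^{-k}$, the method of Definition \ref{def:method} satisfies
\[
\|f_D-f_{T,P}\|_{L_2(P_X)}\le60\,\omega_k .
\]
\end{Theorem}

Now let $X:=[0,1]^d$, and write $\|\cdot\|_2$ for the norm of $L_2(X)$. For $\alpha>0$ put $s:=\lfloor\alpha\rfloor+1$ and $w_s(f,t):=\sup_{|h|\le t}\|\triangle_h^sf\|_2$. Here $\triangle_h^sf(x)$ is the $s$-th difference with step $h$, set to zero if $x+sh\notin X$. For $R>0$ we consider the class
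\[
\cF_{\alpha,R}:=\bigl\{f:X\to[0,1]\text{ measurable}:\ w_s(f,t)\le Rt^\alpha\text{ for all }t\in(0,1]\bigr\},
\]
which is a bounded subset of the Besov space $B^\alpha_{2,\infty}(X)$. Let $\mathcal P_{\alpha,R}$ be the set of all $P$ with uniform $P_X$ and $f_{T,P}\in\cF_{\alpha,R}$. We define
\[
\cM_n(T):=\inf_{f_D}\sup_{P\in\mathcal P_{\alpha,R}}\bigl(\E_{P^n}\|f_D-f_{T,P}\|_2^2\bigr)^{1/2},
\qquad
r_n(T):=\max_{1\le k\le n}\min\{k^{-\alpha/d},\omega_k\}.
\]
The sequence $\cM_n(T)$ is non-increasing. The following theorem is our main result.

\begin{Theorem}\label{thm:minimax}
Let $\alpha>d/2$ and $R>0$. There are constants $c,C>0$, depending only on $\alpha$, $d$ and $R$, such that for every $T$ satisfying (C) and (D) and every $n\ge1$,
\[
c\,r_n(T)\le\cM_n(T)\le C\,r_n(T).
\]
Moreover, there is a method that does not depend on $\alpha$ or $R$ and satisfies
\begin{equation}\label{eq:tail}
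P^n\Bigl(\|f_D-f_{T,P}\|_{L_2(P_X)}\le C\sqrt\varrho\;r_n(T)\Bigr)\ge1-e^{-\varrho}
\end{equation}
for all $\varrho\ge1$ and $P\in\mathcal P_{\alpha,R}$. The upper bounds need only (D), and \eqref{eq:tail} holds for every marginal $P_X$ if $f_{T,P}\in\cF_{\alpha,R}$ is continuous. The lower bound needs only (C) and holds for all $\alpha>0$.
\end{Theorem}

The limit of the minimax error can be found exactly, for any smoothness.

\begin{Theorem}\label{thm:limit}
Let $\alpha,R>0$. Under (C) we have $\lim_n\cM_n(T)\ge\omega(0+)/2$, and under (D) we have $\lim_n\cM_n(T)\le\omega(0+)/2$.
\end{Theorem}

\begin{Corollary}\label{cor:dichotomy}
Assume (D) and let $R>0$.
\begin{itemize}
\item[i)] For $\alpha>0$, we have $\cM_n(T)\to0$ if and only if $T$ has convex level sets and is uniformly continuous with respect to $H$.
\item[ii)] For $\alpha>d/2$, we have $\cM_n(T)=O(n^{-\alpha/(2\alpha+d)})$ if and only if $T$ has convex level sets and is Lipschitz continuous with respect to $H$.
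\end{itemize}
\end{Corollary}

If $\omega(\eps)\asymp\eps^\vartheta$ with $\vartheta\in(0,1]$, then $r_n(T)\asymp n^{-\alpha\vartheta/(2\alpha+\vartheta d)}$. Proposition \ref{prop:examples} thus gives, for $\alpha>d/2$,
\[
\cM_n(L_q\text{-quantile})\asymp
\begin{cases}
n^{-\alpha/(2\alpha+d)},&1<q\le2,\\
n^{-\alpha/(q\alpha+d)},&q\ge2.
\end{cases}
\]
Expectiles are therefore the last members of this family that can be learned as fast as the mean. Quantiles also have the rate of the mean if the conditional densities are bounded below, and no upper bound on these densities is needed. For the expected shortfall, in contrast,
\[
\lim_{n\to\infty}\cM_n(\ES_\beta)=\frac{\beta}{2(1+\sqrt\beta)^2}.
\]
At $\beta=0.975$ this is more than $12\%$ of the range of the response. The next theorem covers all coherent risk measures, including those that violate (C).

\begin{Theorem}\label{thm:coherent}
Let $\rho$ be a coherent risk measure and $\delta(\rho):=\inf_{1/2\le\tau<1}\|\rho-e_\tau\|_\infty$.
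\begin{itemize}
\item[i)] For all $\alpha,R>0$ we have $\delta(\rho)/24\le\lim_n\cM_n(\rho)\le\delta(\rho)$. The limit vanishes if and only if $\rho=e_\tau$ for some $\tau\in[1/2,1)$.
\item[ii)] For $\alpha>d/2$, relation \eqref{eq:coherent} holds for all $n\ge1$, with constants depending only on $\alpha$, $d$ and $R$.
\end{itemize}
\end{Theorem}

Our lower bounds use conditional distributions that oscillate quickly in $x$. The special role of expectiles remains visible in smooth scale models.

\begin{Proposition}\label{prop:scale}
Let $\rho\notin\{e_\tau:\tau\in[1/2,1]\}$ be a coherent risk measure, and let $m\in\mathbb N$. Consider all models $y=1/2+\sigma(x)Z$ in which $x$ is uniform on $X$, the noise $Z\in[-1/2,1/2]$ is independent of $x$, the partial derivatives of $\sigma\ge0$ of orders $0,\dots,m$ are bounded by $1$, and $f_{\rho,P}$ is constant. The minimax $L_2$-error over these models is at least $c\,n^{-2m/d}$, where $c>0$ depends only on $\rho$, $m$ and $d$.
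\end{Proposition}

A constant conditional expectile, by comparison, can be learned at rate $n^{-1/2}$ in every dimension. Our last result shows that the threshold $d/2$ in Theorem \ref{thm:minimax} cannot be lowered.

\begin{Proposition}\label{prop:threshold}
On the set of all distributions on $[0,1]$, let $T(Q):=\max\{t\in[0,1]:Q([t,1])\ge t^2\}$. Then (C) and (D) hold and $\omega(\eps)\asymp\eps$, so that $r_n(T)\asymp n^{-\alpha/(2\alpha+d)}$. However, for $\alpha<d/2$ there is a $c>0$ such that $\cM_n(T)\ge c\,n^{-2\alpha/(2\alpha+3d)}$ for all large $n$. In particular, $\cM_n(T)/r_n(T)\to\infty$.
\end{Proposition}

We close with a comparison to \cite{FS}. That paper gives an upper bound for one family of properties and one algorithm. Theorem \ref{thm:minimax} gives matching bounds, without logarithmic factors, for all properties satisfying (C) and (D). Theorem \ref{thm:coherent} is a converse to \cite{FS}: no algorithm has such a guarantee for any other coherent risk measure. It also explains why methods for the expected shortfall, such as that of \cite{HTZ}, need an additional assumption like a model for the conditional quantile. On the other hand, the support vector machine of \cite{FS} is efficiently computable, while the method of Definition \ref{def:method} searches exponentially large sets. We leave open whether the rate $r_n(T)$ can be attained efficiently, and what happens at $\alpha=d/2$.

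\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:modulus}}

The modulus involves mixtures from sublevel and superlevel sets. Our first lemma turns them into mixtures from a single level set.

\begin{Lemma}\label{lem:level}
Assume (C) and let $\Tl(Q)<a\le b<\Tu(Q')$. For every $t\in[a,b]$ there is a distribution $G_t$ on the segment from $Q$ to $Q'$ that is a mixture
\[
G_t=\sum_{j=1}^m\lambda_j(t)\,Q_j(t)\qquad\text{with }Q_j(t)\in\cQ\text{ and }T(Q_j(t))=t .
\]
Here $m$ does not depend on $t$, the $\lambda_j$ are measurable, and the $Q_j(\cdot)$ are Markov kernels.
\end{Lemma}

\begin{proof}
Fix a mixture representation $Q=\sum_j\lambda_jQ_j$ with $T(Q_j)<a$. Suppose first that $t<T(Q)$. By (C), there is a smallest $u_j(t)\in(0,1)$ such that $Q_j(t):=Q+u_j(t)(Q_j-Q)$ satisfies $T(Q_j(t))=t$. Since
\[
\sum_j\frac{\lambda_j}{u_j(t)}\bigl(Q_j(t)-Q\bigr)=\sum_j\lambda_j(Q_j-Q)=0,
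\]
the distribution $G_t:=Q$ is the mixture of the $Q_j(t)$ with weights proportional to $\lambda_j/u_j(t)$. If $t\ge T(Q)$ and $t>T(Q')$, we argue in the same way for $G_t:=Q'$, using components with $T>b$. In the remaining case $T(Q)\le t\le T(Q')$, let $G_t$ be the first point of the segment with $T(G_t)=t$. The three cases are intervals in $t$. On each of them the first hitting points are monotone in $t$, hence measurable. Repeating components with weight zero makes $m$ constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:modulus}]
i) Let $H(Q,Q')\le c\eps$, and let $g^2$ and $h^2$, with $g,h\ge0$, be densities of $Q$ and $Q'$. For $\theta\in[0,\pi/2]$, the distribution $Q_\theta:=\cos^2\theta\,Q+\sin^2\theta\,Q'$ has density $q_\theta=g^2\cos^2\theta+h^2\sin^2\theta$. The Cauchy--Schwarz inequality gives $(g+h)\sin\theta\cos\theta\le\sqrt{q_\theta}$. Hence, for $g+h>0$ and $0<\theta<\pi/2$,
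\[
\bigl|\partial_\theta\sqrt{q_\theta}\bigr|=\frac{|h^2-g^2|\sin\theta\cos\theta}{\sqrt{q_\theta}}\le|h-g| .
\]
It follows that $H(Q_\theta,Q_{\theta'})\le|\theta-\theta'|\,c\eps$. With $m:=\lceil\pi c/2\rceil\le3c$, we thus find $Q=Q^{(0)},\dots,Q^{(m)}=Q'$ in $\cQ$ with consecutive distances at most $\eps$. Since $\Tl\le\Tu$,
\[
\Tu(Q')-\Tl(Q)\le\sum_{j=1}^m\bigl(\Tu(Q^{(j)})-\Tl(Q^{(j-1)})\bigr)\le m\,\omega(\eps).
\]
The second assertion is the case $c=1/\eps$.

ii) If $\omega(0+)=0$, then $T$ is uniformly continuous and $\Tl=T=\Tu$. A mixture $Q$ of members of $\{T=t\}$ satisfies $\Tl(Q)\le t\le\Tu(Q)$, and so $T(Q)=t$. Conversely, uniform continuity implies (C). If $\Tl(Q)<\Tu(Q)$ for some $Q$, then Lemma \ref{lem:level} with $Q'=Q$ places $Q$ in the convex hulls of two different level sets. This is impossible if these are convex. Hence $\Tl=T=\Tu$, and $\omega$ is the modulus of continuity of $T$.
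\end{proof}

The next lemma is a version of the Le Cam--Birg\'e test with a bounded statistic.

\begin{Lemma}\label{lem:test}
Assume (D). Let $\eps\in(0,1]$ and $a,b\in\R$ with $b-a>\omega(\eps)$. Then there is a measurable $\phi:Y\to[-1,1]$ such that
\[
\E_Qe^{\phi}\le e^{-\eps^2/4}\ \text{ if }T(Q)\le a,
\qquad
\E_Qe^{-\phi}\le e^{-\eps^2/4}\ \text{ if }T(Q)\ge b .
\]
\end{Lemma}

\begin{proof}
If $\{T\le a\}$ or $\{T\ge b\}$ is empty, take $\phi=1$ or $\phi=-1$, respectively. Otherwise choose $\eta>0$ with $b-a-2\eta>\omega(\eps)$, and take $\pi$ and $\mu$ from (D). Let $A$ and $B$ be the convex hulls of $\{Q^\pi:T(Q)\le a\}$ and $\{Q^\pi:T(Q)\ge b\}$. We have $\Tl\le a+\eta$ on $A$ and $\Tu\ge b-\eta$ on $B$. Therefore $H>\eps$ on $A\times B$.

On the weak$^*$ compact set $\{\psi\in L_\infty(\mu):|\psi|\le1/2\}$ consider
\[
F(\psi;Q,Q'):=\E_Q(\psi+\psi^2)+\E_{Q'}(-\psi+\psi^2),\qquad(Q,Q')\in A\times B .
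\]
This function is affine in $(Q,Q')$. It is convex and weak$^*$ lower semicontinuous in $\psi$, because $\E_Q\psi^2=\sup_g\E_Q(2g\psi-g^2)$, with the supremum over bounded $g$. For $\mu$-densities $q,q'$, the choice $\psi=(q'-q)/(2(q+q'))$, with $0/0:=0$, gives
\[
F=-\frac14\int\frac{(q-q')^2}{q+q'}\,d\mu\le-\frac{H^2(Q,Q')}2\le-\frac{\eps^2}2 .
\]
Under these convexity and compactness properties, Fan's minimax theorem \cite{Fan} states that $\min_\psi\sup_{Q,Q'}F=\sup_{Q,Q'}\min_\psi F$. Hence there is a measurable $\psi:Y\to[-1/2,1/2]$ for which
\[
u:=\sup_{Q\in A}\E_Q(\psi+\psi^2)\quad\text{and}\quad v:=\sup_{Q'\in B}\E_{Q'}(-\psi+\psi^2)
\]
satisfy $u+v\le-\eps^2/2$. Since $u,v\ge-1/4$, we have $|u-v|\le1/2$. Thus $\phi:=\psi\circ\pi-(u-v)/2$ takes values in $[-1,1]$. If $T(Q)\le a$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields
\[
\E_Qe^\phi\le(1+u)e^{-(u-v)/2}\le e^{(u+v)/2}\le e^{-\eps^2/4}.
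\]
The other bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:calibration}]
By Lemma \ref{lem:modulus} we have $r\ge W\eps/3>0$. For $|t-t'|<8r$ put $\Lambda_\eps:=0$. The assertion then holds because $64/300<1/4$.

For $t'-t\ge8r$ let $a:=(\lfloor t/r\rfloor+2)r$ and $b:=(\lfloor t'/r\rfloor-1)r$. Then
\[
a\ge t+r,\qquad b\le t'-r,\qquad b-a\ge t'-t-4r\ge\frac{t'-t}2\ge4r .
\]
The number $\eps':=\eps(b-a)/(4r)$ lies in $[\eps,3/4]$, and Lemma \ref{lem:modulus} gives $\omega(\eps')\le\frac34(b-a)$. Let $\phi_{a,b}$ be the function of Lemma \ref{lem:test} for $\eps'$, and put
\[
\Lambda_\eps(y,t,t'):=\phi_{a,b}(y),\qquad\Lambda_\eps(y,t',t):=-\phi_{a,b}(y).
\]
Only finitely many pairs $(a,b)$ occur, so $\Lambda_\eps$ is measurable. Note that $|t-T(Q)|\le r$ implies $T(Q)\le a$, and that $|t'-T(Q)|\le r$ implies $T(Q)\ge b$.

Now let $|t-t'|\ge8r$, in either order, and put $z:=\eps^2(t-t')^2/(256r^2)$. Then $z\le\eps'^2/4$ and $z\le9/256$. If $|t-T(Q)|\le r$, we obtain
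\[
\E_Qe^{\Lambda_\eps(y,t,t')}\le e^{-z}\le1-\tfrac{256}{300}z .
\]
Otherwise the right-hand side of the assertion is at least $3-9/300>e$.
\end{proof}

Below, $B_p$ denotes both a Bernoulli variable with parameter $p$ and its distribution. For $p,\tau\in(0,1)$, the defining equation of expectiles reads
\begin{equation}\label{eq:odds}
\frac{e_\tau(B_p)}{1-e_\tau(B_p)}=\frac\tau{1-\tau}\cdot\frac p{1-p}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
In i), ii) and iv), the sublevel and superlevel sets are given by linear inequalities, so $\omega$ is the modulus of continuity. We will use that $H^2$ is at most half the $\chi^2$-divergence. We also use that, by the Cauchy--Schwarz inequality, every bounded measurable $V$ satisfies
\begin{equation}\label{eq:cs}
(\E_{Q'}V-\E_QV)^2\le4H^2(Q,Q')\,(\E_QV^2+\E_{Q'}V^2).
\end{equation}

i) Let $p:=1-\tau$, $t:=e_\tau(Q)$ and $e_\tau(Q')=t+\delta$ with $\delta>0$. The function $V(y):=\tau(y-t)_+-p(t-y)_+$ satisfies $\E_QV=0$, $v:=\E_{Q'}V\ge p\delta$ and $V^2\le|V|\le V+2p$. Hence \eqref{eq:cs} gives $4H^2\ge v^2/(v+4p)\ge p\delta^2/5$, which proves the upper bound. For the lower bound let $u:=\min\{1/2,\eps/\sqrt p\}$. Then $H^2(B_p,B_{p(1-u)})\le pu^2\le\eps^2$. By \eqref{eq:odds}, we have $e_\tau(B_p)=1/2$ and $e_\tau(B_{p(1-u)})\le(1-u)/(2-u)\le1/2-u/4$.

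ii) The $L_q$-quantile is the zero of $t\mapsto\E_QV(y-t)$, where $V(u):=\tau u_+^{q-1}-(1-\tau)(-u)_+^{q-1}$. On at least half of the interval between $u$ and $u\pm\delta/2$ we have $(|u|+\delta)/13\le|w|\le|u|+\delta$. Integrating $V'(w)$ therefore gives
\[
|V(u\pm\delta/2)-V(u)|\ge c_1\delta(|u|+\delta)^{q-2}.
\]
Let $T(Q')-T(Q)=\delta>0$, and let $t$ be the midpoint of these two values. Put $z:=|y-t|+\delta\in[\delta,2]$ and $I:=\E_Qz^{q-2}+\E_{Q'}z^{q-2}$. Then $\E_{Q'}V(y-t)-\E_QV(y-t)\ge c_1\delta I$ and $V(y-t)^2\le2^qz^{q-2}$. Thus \eqref{eq:cs} gives $\delta^2I\le CH^2$. Since $I\ge\min\{\delta^{q-2},2^{q-2}\}$, the upper bound follows.

For $q\le2$ the lower bound is contained in Lemma \ref{lem:modulus}. For $q>2$ let $0<v\le\tau$ and $p:=v^{q-2}$. Let $Q$ have masses $\tau p$, $1-p$, $(1-\tau)p$ at $0$, $1/2$, $1$, so that $T(Q)=1/2$. Obtain $Q'$ by moving mass $pv$ from $0$ to $1$. Then $H^2(Q,Q')\le Cv^q$, and for $\delta\le1/2$,
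\[
\E_{Q'}V(y-1/2-\delta)\ge2^{1-q}pv-(q-1)p\delta-\delta^{q-1}.
\]
This is positive for $\delta=c_2v$ with a small $c_2=c_2(q)$. Hence $T(Q')\ge1/2+c_2v$, as required.

iii) Put $\gamma:=1-\beta$. The map $T=\ES_\beta$ is concave, so $\Tu=T$. It is also Lipschitz continuous in total variation. Hence $\omega(0+)=\sup(T-\Tl)$. Fix $t\in[0,1]$ and put $u:=\beta t/(1-\gamma t)\in[0,t]$, so that
\[
t-u=\gamma t(1-u)=\frac{\gamma t(1-t)}{1-\gamma t}.
\]
We claim that $T(Q)\le t$ implies $\E_Q(y-u)_+\le t-u$. Indeed, there is a $v\in[0,t]$ with $\E_Q(y-v)_+\le\gamma(t-v)$. If $v\ge u$, then $\E_Q(y-u)_+\le v-u+\gamma(t-v)\le t-u$. If $v<u$, then $(y-u)_+\le\frac{1-u}{1-v}(y-v)_+$ on $[0,1]$, and so $\E_Q(y-u)_+\le\gamma t(1-u)$.

The claimed inequality is preserved by mixing. Every mixture $Q$ of members of $\{T\le t\}$ therefore satisfies
\[
T(Q)\le u+\frac{t-u}\gamma=t+\frac{\beta t(1-t)}{1-\gamma t}.
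\]
The Dirac measure at $t$ and $B_{\gamma t}$ both have $T=t$. Their mixture with weight $\gamma(1-t)/(1-\gamma t)$ on the former has mass $\beta$ at zero for $t>0$, and it attains equality. Finally, $(1-\gamma t)/(t(1-t))=1/t+\beta/(1-t)$ has minimum $(1+\sqrt\beta)^2$.

iv) We have $\kappa|T(Q)-T(Q')|\le\TV(Q,Q')$, and Lemma \ref{lem:modulus} gives the lower bound.

In all four cases $T$ is uniformly continuous, which gives (C). Condition (D) holds by rounding in i)--iii) and by domination in iv).
\end{proof}

We need two known facts about coherent risk measures, see \cite{JST} and \cite[Section 4.5]{FoSch}. First, $\rho(Z)\le\liminf\rho(Z_i)$ whenever a uniformly bounded sequence $Z_i$ converges to $Z$ almost surely. This is called the Fatou property. Second, conditional expectations satisfy
\begin{equation}\label{eq:jensen}
\rho\bigl(\E[Z|\mathcal A]\bigr)\le\rho(Z).
\end{equation}

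\begin{proof}[Proof of Theorem \ref{thm:stability}]
The converse inequality follows from the convexity of the sets $\{e_\tau\le t\}$. For the main assertion write $\Delta:=\Delta(\rho)$ and $\psi(p):=\rho(B_p)$. The function $\psi$ is non-decreasing with $\psi(0)=0$ and $\psi(1)=1$. For $0<p<p'$, the variable $(p/p')B_{p'}$ can be realized as a conditional expectation of $B_p$, so $\psi(p)\ge(p/p')\psi(p')$. Hence $\psi(p)\ge p$, and $\psi$ is continuous on $(0,1]$.

\emph{Step 1: each value of $\psi$ gives an upper bound for $\rho$.} Let $u:=\psi(p)\in(0,1)$, put $m:=\min\{u,1-u\}$, and let $\sigma\in(0,1)$ be the level with $e_\sigma(B_p)=u$. We show that every $[0,1]$-valued $Z$ satisfies
\begin{equation}\label{eq:step1}
\rho(Z)\le e_\sigma(Z)+\Delta/m .
\end{equation}
The variable $V:=u+m(Z-e_\sigma(Z))$ lies in $[0,1]$ and has $e_\sigma(V)=u$. Construct $V'$ with $\E[V'|V]=V$ such that $V'\in\{u,1\}$ if $V\ge u$ and $V'\in\{0,u\}$ if $V<u$. Then $\E(V'-u)_+=\E(V-u)_+$ and $\E(u-V')_+=\E(u-V)_+$. Consequently,
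\[
\sigma(1-u)\Pr(V'=1)=(1-\sigma)u\Pr(V'=0).
\]
The same equation holds for $B_p$. The law of $V'$ is therefore a mixture of $B_p$ and the Dirac measure at $u$, both of which have risk $u$. By \eqref{eq:jensen},
\[
u+m\bigl(\rho(Z)-e_\sigma(Z)\bigr)=\rho(V)\le\rho(V')\le u+\Delta ,
\]
which is \eqref{eq:step1}.

\emph{Step 2: Bernoulli variables.} Suppose that $\psi(p_0)=1/2$ for some $p_0$. Then $\tau:=1-p_0\in[1/2,1)$ and $e_\tau(B_{p_0})=1/2$, so Step 1 gives $\rho\le e_\tau+2\Delta$. We claim that
\begin{equation}\label{eq:step2}
e_\tau(B_p)\le\psi(p)+12\Delta\qquad\text{for all }p\in[0,1].
\end{equation}
This is clear if $\psi(p)\in\{0,1\}$. Otherwise take $u,m,\sigma$ as in Step 1 and put $z:=\frac{\tau(1-\sigma)}{(1-\tau)\sigma}$. By \eqref{eq:odds},
\[
e_\tau(B_p)-u=\frac{u(1-u)(z-1)}{zu+1-u},\qquad e_\sigma(B_{p_0})=\frac1{1+z}.
\]
We may assume $z>1$. Applying \eqref{eq:step1} to $Z=B_{p_0}$ gives $(z-1)/(z+1)\le2\Delta/m$. There are three cases.
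\begin{itemize}
\item If $u\ge1/2$, then $zu+1-u\ge(z+1)/2$, and so $e_\tau(B_p)-u\le4\Delta$.
\item If $4\Delta\le u<1/2$, then $z\le3$, and so $e_\tau(B_p)-u\le u(z-1)\le8\Delta$.
\item If $u<\min\{4\Delta,1/2\}$, choose $p'>p$ with $\psi(p')=\min\{4\Delta,1/2\}$. The previous cases give $e_\tau(B_p)\le e_\tau(B_{p'})\le12\Delta$.
\end{itemize}

\emph{Step 3: general variables.} In the situation of Step 2, let $Z$ take values in $[0,1]$. Put $t:=e_\tau(Z)$ and $Z':=\E[Z\,|\,\one\{Z>t\}]$. Then $e_\tau(Z')=t$, and $Z'$ is distributed as $a+bB_p$ for some $a,b,p\in[0,1]$. By \eqref{eq:jensen} and \eqref{eq:step2}, we get $\rho(Z)\ge\rho(Z')\ge t-12\Delta$. Hence $\|\rho-e_\tau\|_\infty\le12\Delta$.

\emph{Step 4: the remaining case.} If there is no such $p_0$, then $\psi>1/2$ on $(0,1]$. For $p>0$ with $u=\psi(p)<1$, apply \eqref{eq:step1} to $Z=B_{p'}$ and let $p'\downarrow0$. This gives $1/2\le\Delta/(1-u)$. Thus $\psi\ge1-2\Delta$ on $(0,1]$. For $0\le b<e_1(Z)$ we have $Z\ge b\one\{Z\ge b\}$, and so $\rho(Z)\ge b-2\Delta$. It follows that $e_1-2\Delta\le\rho\le e_1$.
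\end{proof}

For later use, note that Steps 1--4 apply the definition of $\Delta$ only to mixtures of $B_p$ and the Dirac measure at $\rho(B_p)$.

\subsection{Proofs of Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
All norms in this proof are those of $L_2(P_X)$. Let $k\le l\le n$ and $g'\in\cG_l$. Since $P_X(|g-f_{T,P}|>\omega_l)\le l/n$, we can integrate the bound of Theorem \ref{thm:calibration} over $x$ and use independence to obtain
\[
\E_{P^n}e^{S_l(g,g')}\le\exp\Bigl(\frac{9l}4-\frac{l\,\|g-g'\|^2}{300\,\omega_l^2}\Bigr).
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:event}
S_l(g,g')\le5l-\frac{l\,\|g-g'\|^2}{300\,\omega_l^2}
\end{equation}
fails with probability at most $e^{-11l/4}$. As $\sum_{l\ge k}2^le^{-11l/4}\le\sum_{l\ge k}e^{-2l}\le e^{-k}$, it holds for all such $l$ and $g'$ with probability at least $1-e^{-k}$.

On this event $g$ is accepted at level $k$, so $f_D$ is accepted at a level not exceeding $k$. Hence $f_D\in\cG_k$ and $S_k(g,f_D)=-S_k(f_D,g)\ge-5k$. Now \eqref{eq:event} gives $\|g-f_D\|^2\le3000\,\omega_k^2$. By Lemma \ref{lem:modulus} we also have $\|g-f_{T,P}\|^2\le\omega_k^2+W^2k/n\le10\,\omega_k^2$. Since $\sqrt{3000}+\sqrt{10}<60$, the assertion follows.
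\end{proof}

We use the following classical facts, see \cite[Section 3.3]{ET} and \cite{BM}. For $\alpha>0$, the class $\cF_{\alpha,R}$ is totally bounded in $L_2(X)$. For $\alpha>d/2$, each of its members agrees almost everywhere with a member of $\mathcal C_{\alpha,R}:=\cF_{\alpha,R}\cap C(X)$. In this case there is an $A_0=A_0(\alpha,d,R)$ such that, for all $m\ge1$, the set $\mathcal C_{\alpha,R}$ is covered by $2^m$ sup-norm balls of radius $A_0m^{-\alpha/d}$. For adaptivity we need nets that work for all $\alpha$ and $R$ at once.

\begin{Lemma}\label{lem:nets}
There are sets $\cG_1\subset\cG_2\subset\dots\subset C(X)$ with $1\le|\cG_k|\le2^k$ and the following property. For all $\alpha>d/2$ and $R>0$ there is an $A\ge1$ such that $\min_{g\in\cG_k}\|f-g\|_\infty\le Ak^{-\alpha/d}$ for all $f\in\mathcal C_{\alpha,R}$ and $k\ge1$.
\end{Lemma}

\begin{proof}
It suffices to consider integers $R$. Fix $m\ge1$ and $(s,R,j)\in\{1,\dots,m\}^3$. Call a set \emph{small} if it contains at most $2^m$ functions with mutual sup-norm distances exceeding $2^{-j}$. The sets $\mathcal C_{\alpha,R}$ with $\alpha>d/2$ and $\lfloor\alpha\rfloor+1=s$ are totally ordered by inclusion. The union of the small ones among them is therefore small, and has a $2^{-j}$-net with at most $2^m$ elements. Let $\mathcal N_m$ be the union of these nets over all $m^3$ triples, and put $\cG_k:=\{0\}\cup\bigcup_{m\le k/5}\mathcal N_m$. With $M:=\lfloor k/5\rfloor$ we have $|\cG_k|\le1+M^42^M\le2^k$.

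Now fix $\alpha$ and $R$. For large $m$ we have $s,R\le m$, and the largest integer $j$ with $2^{-j}\ge2A_0m^{-\alpha/d}$ lies in $\{1,\dots,m\}$. For this $j$ the set $\mathcal C_{\alpha,R}$ is small, so $\mathcal N_m$ approximates it to within $4A_0m^{-\alpha/d}$. The finitely many remaining $k$ are covered by enlarging $A$.
\end{proof}

The next lemma shows that a learning method for $\mathcal P_{\alpha,R}$ must also succeed on mixtures from level sets, even if mixing changes the value of $T$.

\begin{Lemma}\label{lem:mixing}
Let $f\in\cF_{\alpha,R}$, let $P_X$ be uniform, and let $P(\cdot|x)=\sum_{j=1}^m\lambda_j(x)Q_j(x)$ be a mixture with measurable weights and Markov kernels $Q_j(x)\in\cQ$ satisfying $T(Q_j(x))=f(x)$. Then every learning method satisfies
\[
\E_{P^n}\|f_D-f\|_2^2\le\sup_{\tilde P\in\mathcal P_{\alpha,R}}\E_{\tilde P^n}\|f_D-f_{T,\tilde P}\|_2^2 .
\]
\end{Lemma}

\begin{proof}
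Partition $X$ into dyadic cubes $A$ of side $2^{-N}$, and attach to them independent uniform variables $U_A\in[0,1)$. For $x\in A$ put $P_U(\cdot|x):=Q_j(x)$, where $j$ is determined by $\sum_{i<j}\lambda_i(x)\le U_A<\sum_{i\le j}\lambda_i(x)$. With the uniform marginal, every $P_U$ lies in $\mathcal P_{\alpha,R}$ and has target $f$. Let $E_N$ be the event that $x_1,\dots,x_n$ lie in different cubes. The measures $\E_UP_U^n$ and $P^n$ agree on $E_N$. Hence the supremum in the assertion is at least $\E_{P^n}\one_{E_N}\|f_D-f\|_2^2$. The events $E_N$ increase to an event of probability one, and monotone convergence completes the proof.
\end{proof}

We recall the lower bounds of Le Cam and Assouad, see \cite[Chapter 2]{Tsy}. For two laws $\mathbb P_0,\mathbb P_1$ of the sample and two functions $f_0,f_1$,
\begin{equation}\label{eq:twopoint}
\frac12\sum_{i=0}^1\E_{\mathbb P_i}\|f_D-f_i\|_2^2\ge\frac14\|f_0-f_1\|_2^2\bigl(1-\TV(\mathbb P_0,\mathbb P_1)\bigr).
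\end{equation}
Since $\TV(P^n,\tilde P^n)\le\sqrt{2n}\,H(P,\tilde P)$, constant kernels give
\begin{equation}\label{eq:const}
\cM_n(T)^2\ge\tfrac14|T(Q)-T(Q')|^2\bigl(1-\sqrt{2n}\,H(Q,Q')\bigr).
\end{equation}
Next, fix a smooth $\chi\not\equiv0$ with values in $[0,1]$ and compact support in $(0,1)^d$. For $m\in\mathbb N$ and $\delta>0$ put
\begin{equation}\label{eq:bumps}
b_\nu(x):=\delta\chi(mx-\nu),\quad\nu\in\{0,\dots,m-1\}^d,\qquad f_\sigma:=\sum_\nu\sigma_\nu b_\nu,\quad\sigma_\nu\in\{0,1\}.
\end{equation}
Suppose that $\TV(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1-\kappa$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Applying \eqref{eq:twopoint} on each cube and averaging gives, for every constant $a$,
\begin{equation}\label{eq:assouad}
\max_\sigma\E_{\mathbb P_\sigma}\|f_D-a-f_\sigma\|_2^2\ge\frac\kappa4\,\delta^2\|\chi\|_2^2 .
\end{equation}
Finally, let $g$ be smooth and supported on a set of volume $v$. If $|g|\le\delta$ and its derivatives of order $s$ are bounded by $C\delta L^s$, then
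\begin{equation}\label{eq:smooth}
w_s(g,t)\le C'\delta\sqrt v\,\min\{1,(Lt)^s\}\le C'\delta\sqrt v\,L^\alpha t^\alpha ,
\end{equation}
where $C'$ depends only on $C$, $s$ and $d$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} We use Definition \ref{def:method} with the sets of Lemma \ref{lem:nets}, clipped to $J$. The target is then approximated from $\cG_k$ to within $\min\{W,Ak^{-\alpha/d}\}$, $P_X$-almost everywhere. Let $k_*$ be the smallest $k$ for which this quantity is at most $\omega_k$. Since $\omega_n=W$, we have $k_*\le n$, and Theorem \ref{thm:oracle} applies to all $k\in\{k_*,\dots,n\}$.

If $k_*=1$, then $\omega_{k_*}\le r_n(T)$, because $\omega_1\le1$. Otherwise $\omega_{k_*-1}<A(k_*-1)^{-\alpha/d}$, which implies $\omega_{k_*-1}\le Ar_n(T)$. In both cases Lemma \ref{lem:modulus} gives $\omega_{k_*}\le3\sqrt2A\,r_n(T)$. Now put $k:=\lceil\varrho\rceil k_*$. If $k\le n$, then with probability at least $1-e^{-\varrho}$ the error is at most
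\[
60\,\omega_k\le180\sqrt{2\varrho}\;\omega_{k_*}\le1080A\sqrt\varrho\;r_n(T).
\]
If $k>n$, the error is at most $W=\omega_k$, and the same bound holds. This proves \eqref{eq:tail}. Integrating over $\varrho$ gives the upper bound for $\cM_n(T)$.

\emph{Lower bound.} Fix $k\le n$. Choose $Q,Q'$ with $H^2(Q,Q')\le k/n$ and numbers $a,b$ with $\Tl(Q)<a<b<\Tu(Q')$ and $b-a=\omega_k/2$. Let $G_t$ be as in Lemma \ref{lem:level}. We use \eqref{eq:bumps} with
\[
m:=\lceil(2k)^{1/d}\rceil\le4k^{1/d},\qquad\delta:=c_0\min\{k^{-\alpha/d},\omega_k\}.
\]
For a sufficiently small $c_0=c_0(\alpha,d,R)\le1/2$, the functions $a+f_\sigma$ take values in $[a,b]$ and, by \eqref{eq:smooth}, lie in $\cF_{\alpha,R}$. Let $P_\sigma$ have the uniform marginal and the kernel $G_{a+f_\sigma(x)}$.

All $G_t$ lie on the segment from $Q$ to $Q'$, so joint convexity of $H^2$ gives $H^2(G_t,G_{t'})\le k/n$. If $\sigma$ and $\sigma'$ differ in one coordinate, then $H^2(P_\sigma,P_{\sigma'})\le m^{-d}k/n\le1/(2n)$. Consequently,
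\[
1-\TV(P_\sigma^n,P_{\sigma'}^n)\ge\tfrac12\bigl(1-H^2(P_\sigma,P_{\sigma'})\bigr)^{2n}\ge\tfrac18 .
\]
Lemma \ref{lem:mixing} and \eqref{eq:assouad} now give $\cM_n(T)^2\ge\delta^2\|\chi\|_2^2/32$. It remains to maximize over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Lower bound.} Let $0<\eps<\omega(0+)$. Choose $Q,Q'$ with $H(Q,Q')\le\eps$ and $a,b$ as in Lemma \ref{lem:level} with $b-a=\omega(0+)-\eps$. We apply Lemma \ref{lem:mixing} and \eqref{eq:twopoint} to the constant kernels $G_a$ and $G_b$. This gives $\cM_n(T)^2\ge\frac14(b-a)^2(1-\sqrt{2n}\,\eps)$. Now let $\eps\to0$ for fixed $n$.

\emph{Upper bound.} Let $\eps\in(0,1]$, $1/\eta\in\mathbb N$ and $w:=\omega(\eps)+\eta$. For $t\in\{0,\eta,2\eta,\dots,1\}$, let $\phi_t$ be the function of Lemma \ref{lem:test} for $a=t-w/2$ and $b=t+w/2$. By Jensen's inequality, $\E_Q\phi_t\le-\eps^2/4$ if $T(Q)\le a$, and $\E_Q\phi_t\ge\eps^2/4$ if $T(Q)\ge b$.

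Let $v>0$. By total boundedness, there is a partition of $X$ into congruent cubes such that every $f\in\cF_{\alpha,R}$ and its cube-wise average $\bar f$ satisfy $\|f-\bar f\|_2^2\le v$. On each cube $A$, let $f_D$ be the largest grid point $t$ with $\sum_i\one_A(x_i)\phi_t(y_i)>0$, or $0$ if there is none.

Write $f:=f_{T,P}$, and call a cube \emph{bad} if $|f-\bar f|>\eta$ on more than a fraction $\eps^2/16$ of it. The bad cubes have total volume at most $16v/(\eps\eta)^2$. On any other cube $A$ we have
\[
\E[\phi_t(y)\,|\,x\in A]\le-\frac{\eps^2}8\ \text{ if }t\ge\bar f+\eta+\frac w2,
\qquad
\E[\phi_t(y)\,|\,x\in A]\ge\frac{\eps^2}8\ \text{ if }t\le\bar f-\eta-\frac w2 .
\]
By Chebyshev's inequality, the finitely many corresponding sums all have the signs of their means, with probability tending to one uniformly in $P$. In that case $|f_D-\bar f|\le w/2+2\eta$ outside the bad cubes. Hence
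\[
\lim_n\cM_n(T)\le\frac w2+2\eta+\frac{4\sqrt v}{\eps\eta}+\sqrt v .
\]
Let first $v\to0$, then $\eta\to0$, and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
If $\cM_n(T)\to0$, then \eqref{eq:const} shows that $T$ is uniformly continuous, so (C) holds. Part i) now follows from Theorem \ref{thm:limit} and Lemma \ref{lem:modulus}.

By the proof of Lemma \ref{lem:modulus}, the condition on $T$ in ii) is equivalent to $\omega(\eps)=O(\eps)$. This implies the rate by Theorem \ref{thm:minimax}. Conversely, the rate implies (C), and hence $r_n(T)\le Kn^{-\alpha/(2\alpha+d)}$ for some $K\ge1$. For large $n$ let $k:=\lfloor(2K)^{-d/\alpha}n^{d/(2\alpha+d)}\rfloor$ and $\eps_n:=\sqrt{k/n}$. Then $k^{-\alpha/d}>r_n(T)$, so that $\omega(\eps_n)\le r_n(T)\le K'\eps_n$ with $K'$ independent of $n$. Since $\eps_n\to0$, Lemma \ref{lem:modulus} gives $\omega(\eps)\le3K'\eps$ for all $\eps>0$.
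\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coherent}]
Put $h_n(\tau):=\min\{1,((1-\tau)n)^{-\alpha/(2\alpha+d)}\}$. Balancing the first two terms below shows that
\begin{equation}\label{eq:balance}
2^{-\alpha/d}h_n(\tau)\le\max_{1\le k\le n}\min\Bigl\{k^{-\alpha/d},\sqrt{\tfrac{k}{(1-\tau)n}},1\Bigr\}\le h_n(\tau).
\end{equation}
The right-hand side of \eqref{eq:coherent} is at most $3$, as $\tau=1/2$ shows. It is therefore within a factor $3$ of $\inf_{1/2\le\tau<1}\{\|\rho-e_\tau\|_\infty+h_n(\tau)\}$, and we may work with the latter expression.

\emph{Upper bounds.} The property $\rho$ satisfies (D). By \eqref{eq:perturb} and Proposition \ref{prop:examples}, every $\tau\in[1/2,1)$ satisfies
\[
\omega_\rho(\eps)\le2\|\rho-e_\tau\|_\infty+5\min\{1,\eps/\sqrt{1-\tau}\}.
\]
The upper bounds follow from Theorems \ref{thm:minimax} and \ref{thm:limit} and from \eqref{eq:balance}.

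\emph{Lower bounds.} Suppose first that $\rho(B_p)>1/2$ for all $p>0$. Then \eqref{eq:const} with $B_0$ and $B_p$, $p\to0$, gives $\cM_n(\rho)\ge1/4$. Both lower bounds follow, and the limit does not vanish.

Otherwise, Steps 2 and 3 in the proof of Theorem \ref{thm:stability} provide a $\tau<1$ with $\|\rho-e_\tau\|_\infty\le12\Delta(\rho)$. Let $Q$ be a mixture of two distributions with common risk $t$. Lemma \ref{lem:mixing} applies to the constant kernel $Q$ both with $f=t$ and with $f=\rho(Q)$. Hence \eqref{eq:twopoint} gives $\cM_n(\rho)\ge\Delta(\rho)/2$, that is,
\begin{equation}\label{eq:dist}
\|\rho-e_\tau\|_\infty\le24\,\cM_n(\rho)\qquad\text{for all }n.
\end{equation}
This completes the proof of i). For ii), let $\rho_0$ be the restriction of $\rho$ to the convex set $\{B_p:0<p\le1\}$. We have seen that $p\mapsto\rho(B_p)$ is continuous there, so $\rho_0$ satisfies (C). It is non-constant, as it takes the values $1/2$ and $1$. Theorem \ref{thm:minimax}, Proposition \ref{prop:examples}, \eqref{eq:perturb} and \eqref{eq:balance} yield
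\[
\cM_n(\rho)\ge\cM_n(\rho_0)\ge c\,r_n(\rho_0)\ge c\Bigl(\frac{2^{-\alpha/d}}8h_n(\tau)-2\|\rho-e_\tau\|_\infty\Bigr).
\]
Together with \eqref{eq:dist}, this gives $\|\rho-e_\tau\|_\infty+h_n(\tau)\le C\cM_n(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
By the remark after the proof of Theorem \ref{thm:stability}, some mixture of a $B_p$ and the Dirac measure at $\rho(B_p)$ has risk exceeding $\rho(B_p)$. Put $Z:=(B_p-\rho(B_p))/2$. Then $\rho(Z)=0$, while $\rho(IZ)>0$ for some non-degenerate Bernoulli variable $I$ independent of $Z$.

Let $U\subset\R^d$ be the union of the unit balls around the points of a homogeneous Poisson process independent of $Z$. We choose its intensity such that $\Pr(0\in U)=\Pr(I=1)$. Let $\xi$ be the convolution of $\one_U$ with a smooth probability density supported in a centered ball of radius at most $1$. As this radius tends to zero, $\xi(0)\to\one_U(0)$ almost surely. By the Fatou property, we can therefore fix the density such that $\kappa:=\rho(\xi(0)Z)>0$. The field $\xi$ is stationary and $[0,1]$-valued. Its derivatives up to order $m$ are bounded by a deterministic $K\ge1$, and its values at points with mutual distances exceeding $4$ are independent.

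Put $h:=n^{-2/d}/8$ and consider two models. The first has the random scale function $\sigma(x)=h^m\xi(x/h)/K$ and noise distributed as $Z$. Its target is $1/2$ for every realization of $\xi$. The second has the constant scale $h^m/K$ and noise distributed as $\xi(0)Z$. Its target is $1/2+\kappa h^m/K$. After averaging over $\xi$, the two laws of the sample agree on the event that all $x_i$ are more than $4h$ apart. This event has probability at least $1-\binom n2(8h)^d\ge1/2$. The assertion follows from \eqref{eq:twopoint}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
The set $\{T\ge t\}=\{Q:Q([t,1])\ge t^2\}$ and its complement are convex, so $\Tl=T=\Tu$. From $|\sqrt{Q(A)}-\sqrt{Q'(A)}|\le\sqrt2H(Q,Q')$ we get $|T(Q)-T(Q')|\le\sqrt2H(Q,Q')$. Hence (C) holds and, by Lemma \ref{lem:modulus}, $\omega(\eps)\asymp\eps$. Rounding down to multiples of $\eta$ changes $T$ by at most $\eta$, which gives (D).

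\emph{Construction.} We use \eqref{eq:bumps} with $m:=\lceil n^{2/(2\alpha+3d)}\rceil$ and $\delta:=c_0m^{-\alpha}$, where $c_0\le1$ is small. Let $A_\nu$ be the cube of side $1/m$ that carries $b_\nu$. Partition $X$ further into cubes $C_j$ of side $m^{-2}$. Let $\chi_j$ be rescaled translates of one smooth $[0,1]$-valued function, such that $\chi_j=1$ on $C_j$ and $\chi_j=0$ outside the concentric threefold cube $3C_j$. For independent Bernoulli variables $\zeta_j$ with parameter $\delta^2$, put
\[
\xi_\nu:=1-\prod_{j:\,C_j\subset A_\nu}(1-\zeta_j\chi_j).
\]
We define a kernel $P_{\sigma,\zeta}(\cdot|x)$ for $x\in A_\nu$ as follows. If $\sigma_\nu=0$, it is the Dirac measure at $b_\nu(x)\xi_\nu(x)$. If $\sigma_\nu=1$, it is the law of the random variable $b_\nu(x)\xi_\nu(x)$. This law is supported in $[0,b_\nu(x)]$ and has mass at least $\delta^2\ge b_\nu(x)^2$ at $b_\nu(x)$, so its value under $T$ is $b_\nu(x)$. The target is therefore $f_\sigma+g$, where $g:=\sum_\nu(1-\sigma_\nu)b_\nu\xi_\nu$.

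\emph{Smoothness.} Let $E$ be the event $\sum_j\zeta_j\le2\delta^2m^{2d}$. Chernoff's bound gives $\Pr(E^c)\le\exp(-c_0^2m^{2d-2\alpha}/3)=o(\delta^2)$. On $E$, the support of $g$ has volume at most $C\delta^2$, so $\|g\|_2^2\le C\delta^4$. The cubes $3C_j$ have bounded overlap, so the derivatives of $g$ of order $s$ are bounded by $C\delta m^{2s}$. By \eqref{eq:smooth}, on $E$ we have
\[
w_s(f_\sigma+g,t)\le C(\delta m^\alpha+\delta^2m^{2\alpha})t^\alpha\le Rt^\alpha
\]
for small $c_0$. Thus $P_{\sigma,\zeta}\in\mathcal P_{\alpha,R}$ on $E$.

\emph{Testing.} Let $\mathbb P_\sigma:=\E_\zeta P_{\sigma,\zeta}^n$, and let $\sigma,\sigma'$ differ only at $\nu$. Given the inputs, the responses in different cubes $A_{\nu'}$ are independent, so only $A_\nu$ matters. There, under one law all observations share the variables $\zeta_j$, while under the other each observation has its own independent copy. Couple the two laws so that, for each $j$, the first input in $3C_j\cap A_\nu$ uses the shared $\zeta_j$. The samples then agree unless a later input in $3C_j\cap A_\nu$ has a copy different from $\zeta_j$, which has probability at most $2\delta^2$ for each such input. Hence, for small $c_0$,
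\[
\TV(\mathbb P_\sigma,\mathbb P_{\sigma'})\le2\delta^2\,m^d\binom n2(3m^{-2})^{2d}\le9^dc_0^2\le\frac12 .
\]
We may assume that $f_D$ takes values in $[0,1]$. By \eqref{eq:assouad}, there is a $\sigma$ with
\[
\E_\zeta\Bigl[\one_E\,\E_{P_{\sigma,\zeta}^n}\|f_D-f_\sigma-g\|_2^2\Bigr]\ge\frac12\Bigl(\frac{\delta^2\|\chi\|_2^2}8-\Pr(E^c)\Bigr)-C\delta^4 .
\]
For large $n$ this is at least a constant multiple of $\delta^2\asymp n^{-4\alpha/(2\alpha+3d)}$. Finally, $2\alpha/(2\alpha+3d)<\alpha/(2\alpha+d)$ holds exactly if $\alpha<d/2$.
\end{proof}

\end{document}
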